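# Linear, explosive or quantum: cost landscapes single out quantum theory among isotropic circuit models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum mechanics restricts the cost landscapes of parameterized circuits. We ask whether, conversely, the landscapes force quantum mechanics. We consider circuit models with identical finite-dimensional sites, tensor-product composition, and invertible gates that can act on any sites. We assume isotropy: the continuous single-site gates move the initial state and act irreducibly on the observables modulo constants, a space of dimension at least three. We assume no probabilities, positivity or complex numbers. We prove that every such model is (1) linear, so that single-site observables evolve only into sums of single-site observables, or (2) explosive, so that costs grow exponentially with circuit size, or (3) complex quantum theory, with density matrices and unitary gates. We also prove that, among these models with bounded single-site costs, some single-site cost has a barren plateau with a narrow gorge if and only if the model is quantum theory with an entangling gate.

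## I. Introduction

A variational quantum algorithm trains a parameterized circuit by minimizing a cost, so its prospects depend on the shape of the cost landscape. The best-known feature of these landscapes is the *barren plateau*, on which gradients are exponentially small in the system size [1, 2]. Arrasmith, Holmes, Cerezo and Coles [3] proved that a barren plateau is equivalent to exponential concentration of the cost. Any deep minimum on a plateau therefore lies in a *narrow gorge*. They closed by proposing a theory of the landscapes that quantum mechanics allows, and compared it with attempts to single out quantum theory among its conceivable alternatives.

Their equivalence does not itself single out quantum theory. It holds for every trigonometric polynomial with polynomially many variables and bounded degree in each, whatever physics produced it. This leaves the question behind their proposal open: is there a property of landscapes that only quantum mechanics has?

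The obstacle is that a landscape carries little structure. Operational derivations of quantum theory start from probabilities and rely on their positivity. A cost is just a real number, and about the least one can ask is that it should not blow up.

In this work we show that this requirement is enough for reversible, isotropic circuit models on tensor products of identical finite-dimensional sites. Theorem 1 says that such a model is a linear network, has exponentially large costs, or is complex quantum theory. The Hilbert space, the positivity of states and the unitarity of gates are all derived. Theorem 2 says that, when the single-site costs are bounded, a barren plateau with a narrow gorge occurs for such a cost exactly in quantum theory with an entangling gate.

We first define the models and review earlier work. We then state the results, give examples that show where the hypotheses are needed, and discuss what remains open. The proofs are in the appendices.

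## II. Background

### A. Cost functions and circuit structure

We work in the Heisenberg picture. The observables of one site form a real vector space $A$ of finite dimension $N$, with a distinguished constant observable $\mathbf 1$. The observables of $n$ sites form $A^{\otimes n}$. For $f\in A$, we write $f_i$ for $f$ on site $i$ and $\mathbf 1$ elsewhere, and $A_i=\{f_i:f\in A\}$. Each site is initialized by a linear functional $\omega$ with $\omega(\mathbf 1)=1$.

**Definition 1 (Circuit theory).** A circuit theory consists of $(A,\mathbf 1,\omega)$ and a set of gates that is closed under inversion. A gate is an invertible linear map on some $A^{\otimes r}$ that fixes $\mathbf 1^{\otimes r}$. It may be applied to any $r$ distinct sites in any order. The circuits on $n$ sites form a group $G_n$, and the single-site cost of $U\in G_n$ for the observable $f\in A$ is
$$C=\omega^{\otimes n}(Uf_1). \tag{1}$$

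A *continuous gate* is a one-parameter subgroup $e^{\theta X}$ of some $G_r$. Let $K\subseteq G_1$ be the group generated by the continuous single-site gates.

**Definition 2 (Isotropy).** A theory is isotropic if $N\ge4$, the group $K$ acts irreducibly on $A/\mathbb R\mathbf 1$, and $\omega$ is not $K$-invariant.

Qudits with arbitrary single-qudit rotations are isotropic unless they start maximally mixed. So is a site built on any irreducible real representation, of dimension at least three, of a connected Lie group, with a non-invariant $\omega$.

In an isotropic theory the functionals $\omega\circ u$, $u\in K$, span $A^*$. Indeed, their differences span a nonzero invariant subspace of the annihilator $\mathbf 1^\perp$, which is irreducible.

**Definition 3.** A circuit theory is

- *linear* if every gate on $r$ sites maps $A_1+\dots+A_r$ into itself;
- *bounded* if, for each $f$, the costs (1) are bounded over all $n$ and $U$;
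- *explosive* if there are $f$, $\mu>1$ and a finite set of gates such that, for infinitely many $L$, some circuit of $L$ gates from this set has $|C|\ge\mu^L$;
- *quantum* if a linear bijection from $A$ to the Hermitian $d\times d$ complex matrices turns $\mathbf 1$ into the identity, $\omega$ into $\mathrm{Tr}(\rho\,\cdot)$ for a density matrix $\rho$, and every gate into a unitary conjugation.

In a linear theory one evaluates (1) by updating $O(n)$ coefficients, as in a classical linear network. In a quantum theory we call a gate *entangling* if it is not a product of single-site unitaries and a permutation of sites.

### B. Barren plateaus and narrow gorges

A parameterized circuit is
$$U(\boldsymbol\theta)=T_0\,e^{\theta_1X_1}T_1\cdots e^{\theta_mX_m}T_m,$$
where $T_l\in G_n$ and each $e^{\theta X_l}$ is a $2\pi$-periodic continuous gate. Means $\mathbb E$ and variances are taken over independent uniform angles. Following Ref. [3], we use this definition.

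**Definition 4.** Fix $f$, and take a family of circuits on $n$ sites with $m\in O(\mathrm{poly}\,n)$. Its cost has a barren plateau with a narrow gorge if $\max_j\mathrm{Var}[\partial_jC]\in O(b^{-n})$ for some $b>1$, and $\mathbb EC-\min C\in\Omega(1/\mathrm{poly}\,n)$.

The concentration that makes the gorge narrow is then automatic, because expanding in a Fourier series gives
$$\mathrm{Var}[C]\le\sum_j\mathrm{Var}[\partial_jC]. \tag{2}$$

We measure a single site because global costs cannot distinguish theories. A product of $n$ independent single-site costs can already have a plateau and a gorge [2].

### C. Derivations of quantum theory

Operational derivations, from Refs. [4, 5] to recent ones such as Refs. [6, 7], work within probabilistic theories. The closest to ours concern reversible circuits. De la Torre, Masanes, Short and Müller [8] showed that qubits with tensor-product composition and a continuous reversible interaction must obey quantum theory. Masanes, Müller, Pérez-García and Augusiak [9] and Krumm and Müller [10] showed that Bloch balls of other dimensions admit no such interaction. These results support Aaronson's picture of quantum theory as an island in theory space [11].

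Those arguments fix the local state space and constrain generators by expanding around outcomes of probability zero. We allow any isotropic site and have no probabilities to expand around. In one respect we assume more than Refs. [9, 10], since our gates can be placed on any sites in any order.

A second tradition, due to Grgin and Petersen [12] and developed by Kapustin [13], postulates that observables generate the dynamics and then constructs an associative product. We derive this postulate. Our construction of the product from the resulting identities follows theirs.

## III. Results

### A. Nonlinear landscapes are bounded or explode

**Lemma 1.** *An isotropic theory that is neither linear nor bounded is explosive.*

A nonlinear gate multiplies a signal on one site by a signal on another. A single sufficiently large signal therefore gives an amplifier, which can be iterated. The proof is in Appendix A.

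### B. Bounded landscapes imply quantum theory

An $r$-site *marginal* is the restriction of some $\omega^{\otimes n}\circ U$ to $r$ of the sites, taken in any order. Let $S_r$ be the closed convex hull of these marginals. Let $\Gamma_r$ be the group of all invertible maps $T$ on $A^{\otimes r}$ such that
$$\sigma\circ(T^{\pm1}\otimes\mathrm{id})\in S_s\qquad\text{for all }s\ge r,\ \sigma\in S_s .$$
This is a closed matrix group. It contains $G_r$ and all permutations of the sites. Write $\mathfrak g_r$ for its Lie algebra.

**Lemma 2.** *In an isotropic theory, for $Y\in\mathfrak g_{r+1}$ and $b\in A^*$, the map $Y^b(F)=(\mathrm{id}\otimes b)\,Y(F\otimes\mathbf 1)$ belongs to $\mathfrak g_r$.*

The idea is to couple weakly to many fresh sites in turn, as in density matrix exponentiation [14].

Call the theory *coupled* if some $X\in\mathfrak g_2$ does not map $A_1$ into itself.

**Lemma 3.** *In a bounded isotropic theory that is not coupled, every gate maps each $A_i$ onto some $A_j$. In particular, the theory is linear.*

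**Lemma 4.** *A bounded isotropic theory that is coupled is quantum, and $S_r$ is the set of all density matrices on $r$ sites.*

Lemmas 2 and 3 are proved in Appendix B, and Lemma 4 in Appendix C. The main step is a law of action and reaction: boundedness forbids a generator through which site 2 affects site 1 while site 1 has no effect on site 2. Comparing the two effects identifies observables with generators of rotations. Closure under commutators then produces the matrix product. Positivity comes last, because a negative eigenvalue could be amplified without limit.

These lemmas give our first main result.

**Theorem 1.** *Every isotropic circuit theory is linear, explosive or quantum.*

*Proof.* Suppose that it is neither linear nor explosive. It is bounded by Lemma 1, coupled by Lemma 3, and quantum by Lemma 4. ∎

### C. Barren plateaus with narrow gorges imply quantum theory

It remains to exclude gorges from the plateaus of bounded linear theories. By the next lemma, a reversible system of fixed dimension cannot hide a gorge, however long the circuit.

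**Lemma 5.** *Let $v,w\in\mathbb R^N$ be unit vectors, let $O_l$ be orthogonal matrices, and let $R_l(\theta)$ be $2\pi$-periodic one-parameter groups of orthogonal matrices. Then $C=\langle w,R_m(\theta_m)O_m\cdots R_1(\theta_1)O_1v\rangle$ satisfies*
$$\max|C|\le(m\sqrt N+1)\,(\mathbb EC^2)^{1/(2N)}.$$

The proof is in Appendix D. It leads to our second main result, proved in Appendix E.

**Theorem 2.** *For a bounded isotropic circuit theory, the following are equivalent.*

1. *Some single-site cost has a barren plateau with a narrow gorge.*
2. *The theory is not linear.*
3. *The theory is quantum and has an entangling gate.*

*If they fail, then every parameterized circuit with $m\ge1$ satisfies*
$$\max|C-\mathbb EC|\le c\,m\Big(\sum_j\mathrm{Var}[\partial_jC]\Big)^{1/(2N)}, \tag{3}$$
*where $c$ depends only on the theory and on $f$.*

## IV. Demonstration on examples

The first two examples realize the non-quantum cases of Theorem 1. The last two show that isotropy cannot simply be dropped.

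**A linear theory.** Take $A=\mathbb R\mathbf 1\oplus\mathbb R^3$, $K=SO(3)$, and $\omega$ nonzero on $\mathbb R^3$. Add a beam splitter that rotates the pair $(f_1,f_2)$ through an angle $\theta$ for $f\in\mathbb R^3$, and fixes $\mathbb R^3\otimes\mathbb R^3$. Costs grow at most as the square root of the circuit size. Collect the whole signal on site 1, then mix it with each emptied site. This gives $C\propto\sqrt n\prod_j\cos\theta_j$, a plateau with a gorge. Thus Theorem 2 needs boundedness.

**An explosive theory.** Add single-site transposition to the gates of qubit theory. Applied to half of a Bell pair, it prepares $\mathrm{SWAP}/2$. A Hadamard test of $\mathrm{SWAP}^{\otimes p}$ on $p$ such pairs uses $O(p)$ gates and returns $2^p$.

**The case $N=3$.** Let $A$ be the real part of $\mathrm{span}\{1,z,\bar z\}$, where $z=e^{i\phi}$. Let $K$ rotate $\phi$, and set $\omega(z)=1$. Add the gate $z_1^az_2^b\mapsto z_1^{a+b}z_2^b$, with exponents reduced modulo 3 to $\{-1,0,1\}$. Circuits send monomials to monomials times phases. The theory is therefore bounded, although it is neither linear nor quantum.

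**A reducible site.** Give each site the observables $1,\cos\phi,\sin\phi$ of a classical angle, tensored with those of a fair coin, and start at $\phi=0$. Let a gate add $\theta$ to the angle on site 1 when the coin on another site shows heads. This bounded, nonlinear, classical theory has the cost $-\mathrm{Re}\prod_j\frac12(1+e^{i\theta_j})$, which has a plateau with a gorge.

## V. Discussion

Reference [3] suggested that the study of landscapes might bear on the uniqueness of quantum theory. For reversible isotropic circuits on finite-dimensional tensor products, it does. Quantum theory is the only nonlinear model whose costs do not explode, and the only bounded model in which a single-site cost can have a plateau with a gorge.

This also limits what can be gained by changing the rules of a circuit. Within this class, any model that avoids exponentially large outputs is either evaluated by a linear recursion or is itself a quantum circuit model. Its outputs were never required to be probabilities.

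Our results do not cover irreversible gates, infinite-dimensional sites, or composition rules other than the tensor product. They also leave out reducible sites, which include systems with classical labels. The last example shows that a classification of those must contain further cases. Whether any of them can outperform a quantum computer is, to our knowledge, open.

## Appendix A: Proof of Lemma 1

Write $\bar A=A/\mathbb R\mathbf 1$. By nonlinearity there are a gate $T$ and an observable $f_i$ such that, for two distinct sites $j$ and $l$, the image of $Tf_i$ remains nonzero when both these factors are reduced to $\bar A$. The functionals $\omega\circ u$ span $A^*$. We can therefore evaluate all the other sites in fixed functionals of this form and keep a nonzero element of $\bar A\otimes\bar A$.

Evaluate site $l$ in $b\in A^*$ as well. As $f$ varies, this defines a map $\Phi_b:A\to A$, which induces a map $\phi_b$ on $\bar A$. The assignment $b\mapsto\phi_b$ is linear and does not vanish on $\mathbf 1^\perp$.

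If $b$ and $\sigma$ are single-site marginals, then so is $\sigma\circ\Phi_b$. To prepare it, place $\sigma$ at position $j$, prepare the other inputs on fresh sites, apply $T$, and keep position $i$. For fixed $b$, this adds a fixed number of gates.

The subspace $\{v\in\mathbf 1^\perp:\phi_{v\circ u}=0\text{ for all }u\in K\}$ is invariant and proper, so it is zero. Hence finitely many $u$ make $v\mapsto(\phi_{v\circ u})_u$ injective on $\mathbf 1^\perp$. The single-site marginals form an unbounded $K$-invariant set, so the maps $\phi_b$, with $b$ a marginal, are unbounded. Together with $K$ they generate an unbounded irreducible semigroup $\Sigma$ on $\bar A$.

A standard argument (see, for example, Ref. [15]) now gives an element of spectral radius greater than one. The form $\mathrm{Tr}(xy)$ is nondegenerate on the algebra spanned by $\Sigma$, because its radical is an ideal of nilpotent elements and so annihilates the irreducible module $\bar A$. If all spectral radii were at most one, then $|\mathrm{Tr}(xy)|\le N$ for $x,y\in\Sigma$. Nondegeneracy would then make $\Sigma$ bounded.

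Some composite $\Phi$ of the maps $\Phi_b$ and elements of $K$ thus has spectral radius $\lambda>1$, and $\|\Phi^p\|\ge\lambda^p$. Choose a basis of $A$ and a basis of $A^*$ made of functionals $\omega\circ u$. For one pair of basis elements and infinitely many $p$, we have $|\omega(u\Phi^pf)|\ge c\lambda^p$ with a constant $c>0$. This is the cost of a circuit with $O(p)$ gates from a fixed finite set. ∎

## Appendix B: Proofs of Lemmas 2 and 3

The sets $S_r$ are invariant under permutations and are preserved by discarding sites. Running circuits side by side gives $S_r\otimes S_{r'}\subseteq S_{r+r'}$. In particular, $S_r$ spans $(A^{\otimes r})^*$. It follows that $\Gamma_r$ fixes $\mathbf 1^{\otimes r}$. An element of $\Gamma_r$ placed on any $r$ of $s$ sites belongs to $\Gamma_s$.

**Proof of Lemma 2.** By linearity, assume that $b\in S_1$. Define
$$\Phi_t(F)=(\mathrm{id}\otimes b)\,e^{tY}(F\otimes\mathbf 1)=F+tY^b(F)+O(t^2).$$
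The map $\sigma\mapsto\sigma\circ(\Phi_t\otimes\mathrm{id})$ attaches a site in $b$, applies $e^{tY}$ and discards that site. It therefore preserves every $S_s$. So does the limit $e^{tY^b}=\lim_p(\Phi_{t/p})^p$, for either sign of $t$. ∎

**Consequences of boundedness.** From now on the theory is bounded and isotropic. Then $\|f\|=\max_{b\in S_1}|b(f)|$ is a $\Gamma_1$-invariant norm, so $\Gamma_1$ is compact. Write $A=\mathbb R\mathbf 1\oplus W$ with $W$ invariant.

The compact Lie algebra $\mathfrak k=\mathfrak g_1$ acts faithfully and irreducibly on $W$. It is not abelian, since $\dim W\ge3$.

For $\Lambda\subseteq\{1,\dots,r\}$, let the *sector* $E_\Lambda\subseteq A^{\otimes r}$ have the factor $W$ on the sites in $\Lambda$ and $\mathbf 1$ elsewhere. Different sectors have no irreducible $\mathfrak k^{\oplus r}$-constituent in common. Hence each invariant subspace is the sum of its intersections with the sectors. The sectors are also orthogonal for every invariant inner product.

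Applying Lemma 2 to all sites but the first shows that every $X\in\mathfrak g_r$ satisfies
$$Xf_1=\sum_aD_af\otimes F_a\qquad\text{for all }f\in A, \tag{B1}$$
with $D_a\in\mathfrak k$ and $F_a\in A^{\otimes(r-1)}$.

**Proof of Lemma 3.** Suppose that some $Xf_1$ had a component in a sector containing a second site. Applying Lemma 2 to the remaining sites, with suitable functionals, would show that the theory is coupled. So $\mathfrak g_r$ preserves $E_1$. By (B1), its image on $E_1$ is exactly $\mathfrak k$. The same holds for each $E_i$.

Any $T\in\Gamma_r$ normalizes $\mathfrak g_r$. Thus $TE_i$ is $\mathfrak g_r$-invariant, and the image $\mathfrak l$ of $\mathfrak g_r$ on it is isomorphic to $\mathfrak k$.

Suppose that $TE_i$ has a nonzero intersection with a sector of at least two sites. Then two commuting copies of $\mathfrak k$ act faithfully on $TE_i$. By dimension, each has image $\mathfrak l$. This makes $\mathfrak l$ abelian, a contradiction.

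Since $TE_i$ does not contain $\mathbf 1^{\otimes r}$, it is a sum of single-site sectors. By dimension it is a single one. ∎

## Appendix C: Proof of Lemma 4

Write $\mathfrak g=\mathfrak g_2$ and $A\otimes A=E_\emptyset\oplus E_1\oplus E_2\oplus E_{12}$. Modules are over $\mathfrak k\oplus\mathfrak k$ unless stated otherwise.

**Step 1: an invariant inner product.** By (B1), each $X\in\mathfrak g$ acts as
$$Xf_1=Df\otimes\mathbf 1+\sum_aD_af\otimes w_a,\qquad D,D_a\in\mathfrak k,\quad w_a\in W.$$
Put $\lambda_1(X)=\sum_aD_a\otimes w_a\in\mathfrak k\otimes W$. Define $\lambda_2(X)\in W\otimes\mathfrak k$ in the same way from $Xf_2$. These are module maps, the swap of the two sites exchanges them, and $\lambda_1\ne0$ because the theory is coupled.

The center of $\mathfrak k$ has dimension at most one, since it consists of commuting skew elements of the real division algebra $\mathrm{End}_{\mathfrak k}W$. The center, if nonzero, and the simple ideals are thus pairwise inequivalent, absolutely irreducible $\mathfrak k$-modules. Consequently
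$$\lambda_1(\mathfrak g)=\mathfrak k'\otimes W$$
for a nonzero ideal $\mathfrak k'$. As $\mathfrak k'W=W$, the $E_{12}$-components of the vectors $Xf_1$ span $E_{12}$.

It follows that the vectors $Tf_i$, with $T\in\Gamma_2$, span $A\otimes A$. Each is bounded on $S_2$. So $\sup_{\sigma\in S_2}|\sigma(F)|$ is a finite invariant norm, and $\Gamma_2$ is compact. Fix an invariant inner product. Every element of $\mathfrak g$ is then skew.

**Step 2: action and reaction.** Let $X,Y\in\mathfrak g$ and $f,g\in W$. By (B1), $[X,Y]f_1$ is orthogonal to $g_2$. Skewness turns this into
$$\langle Xg_2,Yf_1\rangle=\langle Yg_2,Xf_1\rangle .$$
Only the $E_{12}$-components contribute on either side. If $\lambda_1(X)=0$, the right side vanishes for all $Y$ and $f$. Step 1 then gives $\lambda_2(X)=0$. By symmetry,
$$\ker\lambda_1=\ker\lambda_2=:\mathfrak h. \tag{C1}$$
This kernel is the stabilizer of $E_1$ in $\mathfrak g$, so it is a subalgebra.

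**Step 3: observables generate rotations.** By (C1), $\mathfrak k'\otimes W\cong\mathfrak g/\mathfrak h\cong W\otimes\mathfrak k'$. Restricting to the first copy of $\mathfrak k$ shows that $W$ is isomorphic to a minimal ideal of $\mathfrak k$. Since $W$ is faithful, $\mathfrak k$ is simple and $W$ is its adjoint module. In particular, $W$ and $E_{12}$ are absolutely irreducible.

Choose a module isomorphism $h\mapsto D_h$ from $W$ to $\mathfrak k$, and set $D_{\mathbf 1}=0$. Then $\{h,k\}=D_hk$ is a Lie bracket on $A$, and $[D_h,D_k]=D_{\{h,k\}}$.

Fix an invariant inner product $q$ on $W$. By Schur's lemma and the swap, our inner product equals $\alpha q$ on $E_1$ and $E_2$, and $\beta q\otimes q$ on $E_{12}$. Multiply it by $\beta/\alpha^2$, and rescale the fixed line $E_\emptyset$ so that $\mathbf 1\otimes\mathbf 1$ has length one. It remains invariant, and it is now the tensor square of an invariant inner product on $A$. The form $\langle\{h,k\},g\rangle$ on $W$ is totally antisymmetric.

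We need the classical fact [16] that $W$ occurs exactly once in $\Lambda^2W\cong\mathfrak{so}(W)$. To check it, take an orthonormal basis $e_i$ of $W$. Write $\sum_iD_{e_i}^2=-\gamma$ on $W$, with $\gamma>0$, and put $\Omega=\sum_iD_{e_i}\otimes D_{e_i}$. Then
$$\langle x'\otimes y',\Omega(x\otimes y-y\otimes x)\rangle=-\langle x',D_{\{x,y\}}y'\rangle .$$
So $\Omega$ vanishes on the kernel of the bracket $\Lambda^2W\to W$. There the Casimir operator $-2\gamma+2\Omega$ equals $-2\gamma$ rather than $-\gamma$. That kernel therefore contains no copy of $W$.

**Step 4: the form of the generators.** Let $\mathfrak m$ be the Hilbert–Schmidt orthogonal complement of $\mathfrak h$ in $\mathfrak g$. It is invariant under $\mathfrak h$ and under the swap. There is a module isomorphism $H\mapsto X_H$ from $E_{12}$ to $\mathfrak m$ with $\lambda_1(X_{h\otimes k})=D_h\otimes k$. By Schur's lemma,
$$X_{h\otimes k}f_1=D_hf\otimes k,\qquad X_{h\otimes k}f_2=\epsilon\,h\otimes D_kf$$
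for a real constant $\epsilon$. The swap sends $X_{h\otimes k}$ to $\epsilon X_{k\otimes h}$, so $\epsilon=\pm1$.

For $k\in W$, define the symmetric operator $B_kg=\langle\mathbf 1,g\rangle k+\langle k,g\rangle\mathbf 1$. The difference
$$X_{h\otimes k}-D_h\otimes B_k-\epsilon B_h\otimes D_k$$
is skew and annihilates $A_1+A_2$. It therefore lies in
$$\mathfrak{so}(E_{12})=\big(\mathfrak{so}(W)\otimes\mathrm{Sym}(W)\big)\oplus\big(\mathrm{Sym}(W)\otimes\mathfrak{so}(W)\big).$$
It depends equivariantly on $h$ and $k$. By the multiplicity-one fact and the swap, it equals $D_h\otimes Q_k+\epsilon Q_h\otimes D_k$ for an equivariant map $Q:W\to\mathrm{Sym}(W)$.

Put $J_k=B_k+Q_k$ and $J_{\mathbf 1}=\mathrm{id}$. Then
$$X_{h\otimes k}=D_h\otimes J_k+\epsilon J_h\otimes D_k . \tag{C2}$$
This formula defines an element of $\mathfrak g$ for all $h,k\in A$. Each $J_k$ is symmetric, with $J_k\mathbf 1=k$ and $[D_h,J_k]=J_{\{h,k\}}$.

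The product $k\circ g=J_kg$ is commutative. To see this, note that multiplicity one gives $Q_kg-Q_gk=\nu\{k,g\}$ for a constant $\nu$. Pair this with $g'$ and antisymmetrize in all three arguments. The left side vanishes because $Q_k$ is symmetric, so $\nu=0$.

**Step 5: a third site fixes the sign.** The choice $\epsilon=-1$ corresponds to the partially transposed theory of Refs. [8, 9]. We exclude it by letting two sites interact through a third.

Place $X_{h\otimes k}$ on sites $(1,3)$ and $X_{h'\otimes k'}$ on sites $(2,3)$. Their commutator $Y$ lies in $\mathfrak g_3$. By (C2) and commutativity,
$$Y(F\otimes\mathbf 1)=\epsilon\,(D_h\otimes J_{h'}+J_h\otimes D_{h'})F\otimes\{k,k'\}.$$
Choose $\{k,k'\}\ne0$. Lemma 2 gives $D_h\otimes J_{h'}+J_h\otimes D_{h'}\in\mathfrak g$. Subtracting $X_{h\otimes h'}$ leaves $(1-\epsilon)J_h\otimes D_{h'}$. For nonzero $h,h'\in W$, this contradicts (C1) unless $\epsilon=1$.

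**Step 6: no hidden generators.** We claim that any $Z\in\mathfrak g$ that annihilates $A_1+A_2$ is zero.

Such a $Z$ lies in $\mathfrak h$ and preserves $E_{12}$. Hence $[Z,X_H]=X_{Z'H}$ for a linear map $Z'$ on $E_{12}$. This map is skew, because $H\mapsto X_H$ is a multiple of an isometry.

Apply the identity to $f_1$ and $f_2$, using
$$X_Hf_1=-(D_f\otimes\mathrm{id})H,\qquad X_Hf_2=-(\mathrm{id}\otimes D_f)H .$$
We obtain $ZD=DZ'$ on $E_{12}$ for every $D\in\mathfrak k\oplus\mathfrak k$. Transposing gives $DZ=Z'D$. Therefore
$$ZDD'=DZ'D'=DD'Z$$
for all $D,D'\in\mathfrak k\oplus\mathfrak k$. Commutators span $\mathfrak k\oplus\mathfrak k$, so $Z$ commutes with it. By Schur's lemma $Z$ is scalar on $E_{12}$. Being skew, it is zero.

**Step 7: the matrix product.** Take $h,h',k\in W$ and put $p=\{h,h'\}$. The operators $D_k$ and $J_k$ commute. Since $D_f$ is a derivation of $\circ$,
$$D_{k\circ k}f=-D_f(k\circ k)=2J_kD_kf .$$
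Expanding with (C2) gives
$$[X_{h\otimes k},X_{h'\otimes k}]-X_{p\otimes(k\circ k)}=D_p\otimes(J_k^2-J_{k\circ k})+[J_h,J_{h'}]\otimes D_k^2 .$$
The right side annihilates $A_1+A_2$, so it vanishes by Step 6. Fix $k\ne0$, so that $D_k^2\ne0$. We conclude that there is a real constant $\kappa$ with
$$[J_h,J_{h'}]=-\kappa D_{\{h,h'\}}. \tag{C3}$$

On $W$ we have $\mathrm{Tr}(J_xJ_y)=a_1\langle x,y\rangle$ and $\mathrm{Tr}(D_xD_y)=-a_2\langle x,y\rangle$, with $a_1,a_2>0$. Multiply (C3) by $D_g$ and take the trace. The left side is
$$\mathrm{Tr}(J_{h'}[D_g,J_h])=a_1\langle\{h,h'\},g\rangle,$$
and the right side is $\kappa a_2\langle\{h,h'\},g\rangle$. Thus $\kappa=a_1/a_2>0$.

On the complexification $A_{\mathbb C}$, define the bilinear product
$$hf=h\circ f-i\sqrt\kappa\,\{h,f\}.$$
Left and right multiplication are $L_h=J_h-i\sqrt\kappa D_h$ and $R_h=J_h+i\sqrt\kappa D_h$. Equation (C3) and equivariance give $[L_h,R_g]=0$, which is associativity.

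For $h\in A$, the operator $L_h$ is Hermitian. So $L$ identifies $A_{\mathbb C}$ with a unital $*$-algebra of matrices whose Hermitian part is $A$. Its center is $\{h:D_h=0\}=\mathbb C\mathbf 1$. Hence $A_{\mathbb C}\cong M_d(\mathbb C)$, with $d^2=N$. Finally, (C2) becomes
$$X_H=\frac{i}{2\sqrt\kappa}\,[H,\,\cdot\,].$$
Thus $\Gamma_2$ contains every two-site unitary conjugation. Two-qudit gates are universal [17], so $\Gamma_r$ contains every unitary conjugation on $r$ sites.

**Step 8: positivity and unitarity.** Identify $\sigma\in S_r$ with a Hermitian matrix of trace one. Let $V=\mathrm{sign}(\sigma)$, with $\mathrm{sign}(0)=1$. Put $x=|0\rangle\langle1|+|1\rangle\langle0|$, and choose $b\in S_1$ with $b(x)\ne0$.

Start from $b\otimes\sigma^{\otimes p}$ and apply $V^{\otimes p}$, controlled on level $|1\rangle$ of the first site. The resulting element of $S_1$ takes the value $b(x)\|\sigma\|_1^p$ on $x$. Boundedness forces $\|\sigma\|_1\le1$, so $\sigma$ is positive semidefinite. In particular, $\omega$ is a density matrix $\rho$.

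The group $K$ consists of unitary conjugations and moves $\omega$, so $\rho$ is not maximally mixed. As $p\to\infty$, the weight of $\rho^{\otimes p}$ on a suitable subspace of dimension at most $d^{p-r}$ tends to one [18]. A unitary maps that subspace into $|\psi\rangle\otimes(\mathbb C^d)^{\otimes(p-r)}$, for any chosen $r$-site vector $|\psi\rangle$. Hence $S_r$ contains all pure states, and so equals the set of density matrices.

A gate on $r$ sites and its inverse both preserve $S_{2r}$. They are therefore completely positive. A unital completely positive map with a completely positive inverse is a $*$-automorphism, hence a unitary conjugation. ∎

## Appendix D: Proof of Lemma 5

Put $t=\mathbb EC^2$ and $\eta=\sqrt N\,t^{1/(2N)}$. The claim is trivial if $t=0$ or $\eta\ge1$, so assume that $0<\eta<1$.

Let $v_0=v$, $v_l=R_l(\theta_l)O_lv_{l-1}$ and $\Sigma_l=\mathbb E[v_lv_l^{\mathsf T}]$. Because $\theta_l$ is uniform, $\Sigma_l$ commutes with every $R_l(\theta)$.

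Starting from $Q_m=ww^{\mathsf T}$, we construct orthogonal projectors $Q_{m-1},\dots,Q_0$ such that
$$\mathrm{Tr}(Q_l\Sigma_l)\le t_l:=t\,(N/\eta^2)^{\mathrm{rank}\,Q_l-1}.$$

Given $Q_l$, let $P$ be the spectral projector of $\Sigma_l$ for the eigenvalues at most $t_l/\eta^2$. Then
$$\|(1-P)Q_l\|^2\le\mathrm{Tr}[Q_l(1-P)]\le\eta^2<1,$$
so $\mathrm{rank}\,P\ge\mathrm{rank}\,Q_l$. If the ranks agree, then $\mathrm{Tr}(P\Sigma_l)\le\mathrm{Tr}(Q_l\Sigma_l)$, since $P$ selects the smallest eigenvalues. If the rank increases, we use $\mathrm{Tr}(P\Sigma_l)\le Nt_l/\eta^2$.

Set $Q_{l-1}=O_l^{\mathsf T}PO_l$. As $P$ commutes with $R_l(\theta)$, we have $\mathrm{Tr}(Q_{l-1}\Sigma_{l-1})=\mathrm{Tr}(P\Sigma_l)$. The required bound follows in both cases. Moreover, at every parameter value,
$$\|Q_lv_l\|\le\|Pv_l\|+\eta=\|Q_{l-1}v_{l-1}\|+\eta .$$
Finally, $\|Q_0v\|^2\le t(N/\eta^2)^{N-1}=t^{1/N}$. Summing over $l$ gives $|C|\le m\eta+t^{1/(2N)}$. ∎

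## Appendix E: Proof of Theorem 2

**Statements 2 and 3 are equivalent.** A bounded nonlinear theory is quantum by Theorem 1, and a nonlinear gate is entangling. Conversely, a unitary conjugation that preserves $A_1+\dots+A_r$ permutes the simple ideals of $\mathfrak{su}(d)^{\oplus r}$. It is then a product of single-site unitaries and a permutation.

**Statement 1 implies statement 2.** Suppose that the theory is linear. Every gate then maps each $A_i$ onto some $A_j$. If the theory is not coupled, this is Lemma 3. If it is coupled, it follows from Lemma 4 and the preceding paragraph.

Write such a gate as $Tf_i=(uf)_j$. For $b\in S_1$, the functional $b\circ u$ is the restriction of $b^{\otimes r}\circ T$ to site $i$, so it lies in $S_1$. The same holds for $u^{-1}$. All these maps $u$ thus preserve the norm of Appendix B, and are orthogonal for one common inner product.

By continuity, a continuous gate leaves the observable on its site. Every cost therefore has the form in Lemma 5, up to normalization. The function $C-\mathbb EC$ is the cost of $f-(\mathbb EC)\mathbf 1$, whose norm is bounded in terms of $f$. Lemma 5 and Eq. (2) give Eq. (3), which rules out statement 1.

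**Statement 3 implies statement 1.** Let $\mathcal V_r$ be the span of the traceless Hamiltonians that generate continuous gates in $G_r$. It is $G_r$-invariant, so differentiation shows that it is a Lie algebra. Choose a basis of $\mathcal V_r$ from these Hamiltonians. By the inverse function theorem, products of their exponentials cover a neighborhood of the identity in the corresponding connected group. Thus every element of $\mathcal V_r$ generates a continuous gate.

Isotropy gives $\mathcal V_1=W$. For an entangling gate on $r$ sites, $\mathcal V_r$ contains the single-site sectors and their images under the gate. It therefore contains an entire sector $E_\Lambda$ with $s=|\Lambda|\ge2$, since the sectors are irreducible and inequivalent.

Choose eigenvectors $|0\rangle,|1\rangle$ of $\rho$ with eigenvalues $p_0>p_1$. Put
$$z=|0\rangle\langle0|-|1\rangle\langle1|,\qquad x=|0\rangle\langle1|+|1\rangle\langle0| .$$
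Apply a Hadamard gate to these two levels of site 1. For $j=1,\dots,m$, apply $\exp(-i\theta_j\,z\otimes x^{\otimes(s-1)})$ to site 1 and $s-1$ fresh sites. Then measure $-x$ on site 1. This uses $n=O(m)$ sites.

With $q=(p_0+p_1)^{s-1}\in(0,1]$, the cost is
$$C(\boldsymbol\theta)=-(p_0-p_1)\prod_{j=1}^m(1-q+q\cos2\theta_j).$$
Since $a=(1-q)^2+q^2/2<1$, the bound $\mathrm{Var}[\partial_jC]\le2a^{m-1}$ gives a barren plateau. Since $\mathbb EC-C(\mathbf 0)\ge q(p_0-p_1)$, the plateau has a gorge of constant depth. ∎
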